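# The Value of Feedback in Maximizing Anticoordination on Regular Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a planner in the maximum anti-coordination (MAC) problem gains by watching the agents learn. The network is bipartite and $d$-regular with $d$ sufficiently large, and control is restricted to one side. The learning constants are independent, uniform on $[1/d,1)$, and hidden from the planner. The leverage of a policy is the expected number of agents that end at the non-preferred action, divided by the expected number controlled. We show that the supremum of the leverage over networks and policies is $\Theta(\log d)$ in open loop and $\Theta((\log d)^T)$ with any fixed number $T$ of control rounds. With unlimited rounds it is $\Theta(d)$. On suitable networks, feedback inactivates every edge by controlling an expected $O(1/d)$ fraction of the agents. Even a planner who knows all the constants cannot improve this order on any $d$-regular bipartite network.

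## I. Introduction

In an anti-coordination game, an attractive action loses value as more neighbors take it [1]. Skipping precautions during an epidemic is one example [2]. Agents who only discard dominated actions may never settle such a game. Eksin and Paarporn [3] therefore studied a planner who fixes the actions of a few agents and lets learning carry the effect further. Das and Eksin [4] studied the budgeted version, the MAC problem, on dense bipartite networks with random learning constants.

The analysis in [4] averages over the constants with the control set held fixed. Yet play reveals something about the constants: an agent who stays undecided under heavy pressure must be insensitive. How much anti-coordination can one controlled agent buy, and how does this change if the planner may pause, observe, and intervene again?

We answer this for $d$-regular bipartite networks with large $d$, using the one-sided control and the uniform constants of [4]. On these networks each controlled agent directly inactivates $d$ edges, so any further gain is due to learning.

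No policy with $T$ rounds has leverage above $\min\{(50\ln d)^T,\,20d\}$ (Theorem 2). For fixed $T$, some networks attain the first term up to a factor depending only on $T$ (Theorem 3). With unlimited rounds, some networks attain the second term up to an absolute constant, with every edge inactivated (Theorem 4). The cost then matches, in order, a lower bound for planners who know all the constants (Theorem 1). On a single network with a single budget, feedback can improve the optimal value by a factor of order $d/\log d$, and never by more than $20d$ (Corollary 1).

The closest work is [3] and [4]. Dynamic policies appear in [3], but the payoffs are known there. The guarantee in [4] rests on submodularity in expectation. Our open-loop construction shows that this property fails (Remark 1), and we do not use it.

In influence maximization [5], our observation model corresponds to full-adoption feedback [6]. For independent cascades, the adaptivity gap is known to be bounded under myopic feedback [7], and under full-adoption feedback on several graph classes [8]; see [9] for recent work. It is unbounded for general submodular diffusions [10]. Limited rounds of adaptivity are studied for stochastic submodular cover in [11]. These results concern submodular models and do not cover MAC. We know of no earlier bounds on the value of feedback for MAC with hidden constants.

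Our upper bound compares the influence that agents emit with the influence they absorb. Deterministic counts of this kind are standard in target set selection [12]. Here the two quantities have the same leading term, $\ln d$ per agent. We show that a constant loss per agent remains, however the planner reacts. To do so we replace sequential costs by surrogate charges, in the spirit of [13], [14].

Our constructions use the usual tree recursion for threshold cascades [15], with links at geometrically spaced scales. The moving front in Theorem 4 is inspired by spatially coupled codes [16].

## II. Network anti-coordination game

Let $\mathcal G=(V,E)$ be a finite simple $d$-regular bipartite graph, $d\ge2$, with sides $S_0$ and $S_1$ of size $N$ each. Agent $i$ has neighborhood $n(i)$, chooses $a_i\in[0,1]$, and receives

$$u_i(a_i,a_{n(i)})=a_i\Big(1-c_i\sum_{j\in n(i)}a_j\Big).$$

Throughout, the constants $c_i$ are independent and uniform on $[1/d,1)$. This is the distribution on well-behaved instances used in the proofs of [4].

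**Example 1 (Staged isolation).** Let $S_0$ be the sick agents, $S_1$ the healthy agents, and action $0$ isolation [2], [4]. An authority knows the contact network but not how cautious each person is. It may issue all isolation orders at once, or issue a few and see who isolates voluntarily before issuing more.

## III. Local learning dynamics

Agents start at an undecided action $\epsilon\in(0,1)$ and update synchronously, as in [3], [4]:

$$a_i^t=\begin{cases}1&\text{if } c_i\sum_{j\in n(i)}\lceil a_j^{t-1}\rceil<1,\\ 0&\text{if } c_i\sum_{j\in n(i)}\lfloor a_j^{t-1}\rfloor\ge1,\\ \epsilon&\text{otherwise.}\end{cases}$$

Put $k_i=\lceil 1/c_i\rceil\in\{2,\dots,d\}$. Agent $i$ plays $1$ if fewer than $k_i$ neighbors play a nonzero action. It plays $0$ if at least $k_i$ neighbors play $1$. For integers $1\le j\le d$,

$$\mathbb P(k_i>j)=q(j),\qquad q(x):=\frac{d-x}{(d-1)x}.$$

On $[1,d]$ the function $q$ is convex and satisfies $1/x-1/d\le q(x)\le 1/x$. Also, $\mathbb P(k_i=j)=\frac{d}{(d-1)j(j-1)}$ for $2\le j\le d$.

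A controlled agent belongs to $S_0$ and plays $0$ from the time it is controlled. We call an agent of $S_0$ *closed* if it plays $0$, and *open* otherwise. The next lemma is essentially in [4].

**Lemma 1.** *Agents of $S_0$ move only from $\epsilon$ to $0$, and agents of $S_1$ only from $\epsilon$ to $1$. Given the constants, the final closed set $Z(X)$ depends only on the final control set $X$. If $X\subseteq U\subseteq Z(X)$, then $Z(U)=Z(X)$.*

*Proof.* Suppose no agent of $S_0$ plays $1$ and no agent of $S_1$ plays $0$. Then each agent of $S_0$ has $d$ nonzero neighbors, and no agent of $S_1$ has a neighbor at $1$. So the property persists. The two remaining transitions are monotone in the set of decided agents. That set therefore increases to the smallest set that contains $X$ and is stable under both transitions. ∎

We record a run by *pushes*. An agent of $S_1$ that switches to $1$ pushes each of its open neighbors once. Pushes are delivered one at a time, in a fixed order within each time step. Agent $v$ closes at its $k_v$th push and receives no more. When the planner controls an open agent, we record this as pushing it until it closes.

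This reproduces the dynamics. In particular, a run depends on $k_v$, for $v\in S_0$, only through whether each push closes $v$.

Let $h_v$ be the number of pushes that $v$ receives, and $H$ the number that the planner delivers. Let $I_w$ indicate that $w\in S_1$ ends at $1$. Since $w$ has fewer than $k_w$ open neighbors when it switches,

$$\sum_{v\in S_0}h_v\le H+\sum_{w\in S_1}(k_w-1)I_w,\qquad H\le d|X|. \tag{1}$$

## IV. Maximum Anti-Coordination Problem with Feedback

An edge is inactive if one of its ends plays $0$. The MAC objective is the final number of inactive edges, $f(X)=d\,|Z(X)|$. We write $Z$ for $Z(X)$.

**Definition 1.** In each round of a *$T$-round policy*, the planner adds a subset of $S_0$ to the control set and lets the dynamics converge. The subset may depend on the network, all earlier action profiles, and independent randomness. A *feedback policy* is a $T$-round policy for some finite $T$. Open-loop control is the case $T=1$.

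As a benchmark, we first consider a planner who sees the constants.

**Theorem 1.** *Let $X\subseteq S_0$ depend on all the constants in any way. If $f(X)=|E|$ almost surely, then $\mathbb E|X|\ge N/d$.*

*Proof.* Every $v\in S_0$ closes, so $h_v=k_v$. By (1),

$$d|X|\ge N+\sum_{v\in S_0}k_v-\sum_{w\in S_1}k_w .$$

The two sums have equal expectations. ∎

## V. Leverage of feedback in dense regular bipartite networks

**Definition 2.** The *leverage* of a policy with $\mathbb E|X|>0$ is $\mathbb E|Z|/\mathbb E|X|$. Let $\Lambda_T(d)$ be its supremum over $d$-regular bipartite networks and $T$-round policies. Let $\Lambda_\infty(d)=\sup_T\Lambda_T(d)$.

From now on $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant. We have not optimized any constants, and the value of $d_0$ from our proof is enormous.

**Theorem 2.** *For $d\ge d_0$, every $T$-round policy on every $d$-regular bipartite network satisfies*

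$$\mathbb E|Z|\le\min\{(50\ln d)^T,\ 20d\}\ \mathbb E|X|.$$

**Theorem 3.** *For $d\ge d_0$ and $T\ge1$, there are a $d$-regular bipartite network of girth greater than four and a $T$-round policy such that*

$$\mathbb E f(X)\ge(1-d^{-1/3})|E|,\qquad \mathbb E|X|\le\big((50/\ln d)^T+d^{-1/3}\big)N.$$

**Theorem 4.** *For $d\ge d_0$, there are a $d$-regular bipartite network and a feedback policy that always inactivates every edge and satisfies $\mathbb E|X|\le 2\cdot10^5\,N/d$.*

Thus $\Lambda_T(d)=\Theta((\log d)^T)$ for each fixed $T$, and $\Lambda_\infty(d)=\Theta(d)$. The networks in Theorems 3 and 4 are dense in the sense of [4], meaning that their degrees are large. They have far more than $d$ agents.

We begin with the tools for Theorem 2. For $v\in S_0$, set

$$x_v=d\,\frac{c_v-1/d}{1-1/d},\qquad z_v=z(x_v),\qquad z(x):=\frac1{x+3}.$$

The $x_v$ are independent and uniform on $[0,d)$, and $k_v\le j$ exactly when $x_v\ge dq(j)$. From the viewpoint of a single neighborhood, the rest of the network and the planner act as one player in the following game.

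**Definition 3.** The *probing game* has $d$ items with independent values $x_v$, uniform on $[0,d)$. Each item starts open, with a bar at height $d$. At each step the player weakly lowers the bar of an open item. The item closes if its value is at least the new height. The player observes only which probes close an item, may use independent randomness, and stops after a bounded number of steps.

Write $R$ for the final number of open items, and put

$$R^+=\max\{R,1\},\quad \delta=1-\frac Rd,\quad \ell(R)=\ln\frac{d+3}{R^++3},\quad C=\sum_{v\text{ closed}}z_v .$$

**Proposition 1.** *Every strategy in the probing game satisfies $\mathbb E\,\ell(R)\le \mathbb E C+0.43\,\mathbb E\delta$.*

The proof is in the Appendix. The error term is proportional to $\mathbb E\delta$, so neighborhoods that a cascade rarely reaches contribute little. The proposition bounds the influence that an agent emits.

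**Lemma 2.** *For every feedback policy and every $w\in S_1$,*

$$\mathbb E[(k_w-1)I_w]\le\mathbb E\sum_{v\in n(w)}\big(\mathbb 1_{v\in Z}+I_w\mathbb 1_{v\notin Z}\big)\Big(z_v+\frac{1.4}d\Big).$$

An agent absorbs slightly more than it is charged in this bound.

**Lemma 3.** *For every feedback policy and every $v\in S_0$,*

$$\mathbb E h_v\ge\mathbb E\Big[\mathbb 1_{v\in Z}\,(dz_v+1.45)+\mathbb 1_{v\notin Z}\,h_v\Big(z_v+\frac2d\Big)\Big].$$

Both proofs are in the Appendix.

We next give the tools for Theorems 3 and 4. Take a finite $d$-regular bipartite multigraph with a deterministic control set $U\subseteq S_0$. Lift both to the universal covering tree of each component, and give the lifted agents independent constants. For a tree edge with ends $v\in S_0$ and $w\in S_1$, define two *messages*:

- $y_{vw}$ is the probability that $v$ stays open forever when $w$ is held undecided.
- $p_{wv}$ is the probability that $w$ eventually plays $1$ when $v$ is held open.

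Messages depend only on the corresponding edge of the multigraph. In the sums below, parallel edges count separately. For $A\subseteq S_0$, let $\bar y(A)$ be the largest message $y_{vw}$ with $v\in A$.

**Lemma 4.** *The following hold.*

*(a) For every edge,*

$$p_{wv}\ge\Big(1+\sum_{v'\in n(w)\setminus v}y_{v'w}\Big)^{-1}-\frac1d .$$

*(b) Let $A\subseteq S_0$, $M\ge1$, $\lambda>5$ and $b\ge d/2$. Suppose every uncontrolled $v\in A$ has a set of "driving" edges whose messages $p_{wv}$ total at least $\lambda$. Suppose it also has $b+1$ other "supporting" edges $wv$, each satisfying*

$$1+\sum_{v'\in n(w)\setminus v}y_{v'w}\le M+b\,\bar y(A).$$

*Then*

$$\bar y(A)\le\sqrt{\frac{2M}{(\lambda-5)d}}.$$

*(c) The multigraph has a finite cover of girth greater than four, with fibers of equal size, that has the following property. For every $U$, when the lift of $U$ is controlled, each agent above $v\in S_0$ ends open with probability at most $\bar y(\{v\})+1/d$.*

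The proof is in the Appendix.

### A. Proof of Theorem 2

An agent that ends open has received one push from each neighbor at $1$, and no other pushes. Summing Lemma 2 over $w$ and then applying Lemma 3 gives

$$\begin{aligned}\sum_w\mathbb E[(k_w-1)I_w]&\le\sum_v\mathbb E\Big[\mathbb 1_{v\in Z}(dz_v+1.4)+\mathbb 1_{v\notin Z}h_v\Big(z_v+\frac{1.4}d\Big)\Big]\\&\le\sum_v\mathbb Eh_v-0.05\,\mathbb E|Z|.\end{aligned}$$

Together with (1), this yields

$$\mathbb E|Z|\le20\,\mathbb EH. \tag{2}$$

Since $H\le d|X|$, the bound $20d$ follows.

Now stop the policy after round $\tau$. Let $Z_\tau$ be the closed set and $H_\tau$ the number of planner pushes at that point, with $Z_0=\emptyset$. Define two events:

- $F_v$: agent $v$ has received a second push by the time the planner finishes pushing in round $\tau$.
- $F_v'$: agent $v$ has received a second push by the end of round $\tau-1$.

Because $k_v\ge2$, the run up to that second push does not depend on $k_v$. Both events are therefore independent of $k_v$.

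The planner delivers at most $k_v\mathbb 1_{F_v}$ pushes to $v$, and $F_v\subseteq\{v\in X\}\cup F_v'$. Since $\mathbb P(k_v=2)\ge1/2$, we have $\mathbb P(F_v')\le2\,\mathbb P(v\in Z_{\tau-1})$. Finally,

$$\mathbb Ek_v=\frac d{d-1}\sum_{j=1}^{d-1}\frac1j\le1.25\ln d.$$

Applying (2) to the stopped policy gives

$$\mathbb E|Z_\tau|\le20\,\mathbb EH_\tau\le50\ln d\,\Big(\tfrac12\mathbb E|X|+\mathbb E|Z_{\tau-1}|\Big).$$

Hence

$$\mathbb E|Z_T|\le\tfrac12\mathbb E|X|\sum_{\tau=1}^T(50\ln d)^\tau\le(50\ln d)^T\,\mathbb E|X|.\qquad∎$$

### B. Proof of Theorem 3

Let $L=\lfloor\frac14\log_2d\rfloor$. The multigraph consists of stages $A_\tau\subseteq S_0$ and $B_\tau\subseteq S_1$, for $0\le\tau\le T$. For $\tau\ge1$, these sets are divided into parts $A_{\tau,i}$ and $B_{\tau,i}$, for $0\le i<L$. We take $|A_{\tau,i}|=|B_{\tau-1}|/16$ and place edges as follows.

- Each agent of $B_{\tau-1}$ has $2^i$ edges to $A_{\tau,i}$. Each agent of $A_{\tau,i}$ has $2^{i+4}$ edges to $B_{\tau-1}$.
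- All other edges join $A_{\tau,i}$ to $B_{\tau,i}$, or $A_0$ to $B_0$, and bring every degree to $d$.

Counting edges determines all set sizes as positive rational multiples of $|A_0|$. Scale them to integers and pair the edge ends arbitrarily.

Only $O(d^{1/4})$ edges at any agent leave its stage, so $|B_\tau|=(1+O(d^{-3/4}))|A_\tau|$. Since $64\ln2<50$, we get $|A_\tau|\ge(\ln d/50)|A_{\tau-1}|$. Therefore

$$|A_0|\le(50/\ln d)^T|S_0|. \tag{3}$$

Put $M=9d^{1/4}$ and $y_*=\sqrt{2M/d}=O(d^{-3/8})$. We claim that $\bar y(A_{\tau,i})\le y_*$ for all $i$ when $U=A_0\cup\dots\cup A_{\tau-1}$. We use downward induction on $i$, so assume the claim for all larger indices, and fix $v\in A_{\tau,i}$.

*Driving edges.* Take the edges from $v$ to $B_{\tau-1}$. The neighbors of $w\in B_{\tau-1}$ in $A_{\tau-1}$ are controlled, so

$$1+\sum_{v'\in n(w)\setminus v}y_{v'w}\le\sum_{j\le i}2^j+2^Ly_*\le2^{i+1}.$$

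By Lemma 4(a), the messages on these edges total at least $2^{i+4}(2^{-i-1}-1/d)\ge6$.

*Supporting edges.* Take the $b+1=d-2^{i+4}$ edges to $B_{\tau,i}$. An agent $w\in B_{\tau,i}$ has at most $2^L-1$ edges that do not end in $A_{\tau,i}$. Hence

$$1+\sum_{v'\in n(w)\setminus v}y_{v'w}\le2^L+(d-1)\bar y(A_{\tau,i})\le2^L+2^{i+4}+b\,\bar y(A_{\tau,i}).$$

As $2^L+2^{i+4}\le M$, Lemma 4(b) proves the claim.

Pass to the cover in Lemma 4(c), keeping the names of the sets. In round $\tau$, control the agents of $A_{\tau-1}$ that are still open. By Lemma 1, the closed set after that round is $Z(A_0\cup\dots\cup A_{\tau-1})$.

Each agent of $A_\tau$ is then open with probability at most $y_*+1/d\le d^{-1/3}$. For $\tau<T$, this bounds the expected cost of the next round. For $\tau=T$, it bounds the expected number of agents left open. Together with (3), this proves the theorem. ∎

### C. Proof of Theorem 4

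We now need a cascade that leaves only an $O(1/d)$ fraction of agents open. We obtain it from nested fronts, each of which halves our bound on the open fraction.

Set $M=1000$, $b_1=400$, and $b_j=4^{j+5}$ for $2\le j\le J$. Here $J$ is the largest index with $b_J\le d/900$. Let $m=400Jd$.

For each site $s$ of the torus $\mathbb Z_m^J$, create agents $v_s\in S_0$ and $w_s\in S_1$. With $e_j$ the $j$th unit vector, give $w_s$ the following edges.

- Direction $1$: one edge to $v_{s+re_1}$ for each $1\le r\le400$.
- Direction $j$, for $2\le j\le J$: $b_j$ parallel edges to $v_{s+e_j}$.
- Direction $0$: $d-\sum_{j\ge1}b_j$ parallel edges to $v_s$.

This multigraph is $d$-regular by translation invariance, and $\sum_{j\ge1} b_j\le400+d/675$.

Order the sites lexicographically, with coordinates in $\{0,\dots,m-1\}$. Call a site *interior* if all its coordinates are at least $400$. At most a $1/d$ fraction of the sites are not interior.

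Fix an interior site $s$, and let $U$ consist of the agents $v_{s'}$ at earlier sites. Let $A_j$ be the set of agents $v_{s'}$ whose site agrees with $s$ in the first $j$ coordinates. Thus $A_0=S_0$ and $A_J=\{v_s\}$. Define

$$y_0=1,\qquad y_j=\frac{3M}{2^{j+5}\sqrt d}\quad(1\le j\le J).$$

These numbers satisfy

$$\sum_{j=1}^Jb_jy_{j-1}=400+6M\sum_{j=2}^J\sqrt{b_j/d}\le400+\frac{12M}{30}\le M-1. \tag{4}$$

We prove $\bar y(A_j)\le y_j$ by induction. The case $j=0$ is trivial, so let $j\ge1$ and assume the bound for smaller indices.

Consider an agent of $S_1$ whose site agrees with $s$ in the first $j-1$ coordinates. For $1\le i\le j$, its edges in direction $i$ end in $A_{i-1}$. By (4),

$$\text{its incoming messages in directions }1,\dots,j\text{ total at most }M-1. \tag{5}$$

Fix an uncontrolled agent $v_{s'}\in A_j$.

*Supporting edges.* Take its edges in direction $0$ and in directions above $j$. Their number is $b+1=d-\sum_{i=1}^jb_i$, so $b\ge d/2$. The other end of each such edge lies at a site agreeing with $s$ in the first $j$ coordinates. That agent also has $b+1$ edges in these directions, all ending in $A_j$. With (5), this verifies the supporting condition of Lemma 4(b).

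*Driving edges for $j=1$.* Take the edges from $w_{s'-re_1}$, for $1\le r\le400$. Every agent of $S_0$ with first coordinate below $s_1$ is controlled. So $w_{s'-re_1}$ has at most $401-r$ edges to uncontrolled agents, including the edge to $v_{s'}$. By Lemma 4(a), the driving messages total at least

$$\sum_{r=1}^{400}\frac1r-\frac{400}d\ge6 .$$

Lemma 4(b) gives $\bar y(A_1)\le\sqrt{2000/d}\le y_1$.

*Driving edges for $j\ge2$.* Take the $b_j$ edges from $w_{s'-e_j}$. That agent's edges in direction $0$ and in directions above $j$ end at sites earlier than $s$, so their incoming messages are zero. By (5) and Lemma 4(a), we may take $\lambda=b_j(1/M-1/d)$. Since $b_j\ge16M$, we have $\lambda-5\ge b_j/(2M)$. Lemma 4(b) gives

$$\bar y(A_j)\le\frac{2M}{\sqrt{b_jd}}\le y_j .$$

This completes the induction. Since $b_J>d/3600$, we obtain $\bar y(\{v_s\})\le180000/d$.

Pass to the cover in Lemma 4(c). The policy visits the sites in order, one per round. At site $s$ it controls the open agents above $v_s$. All of $S_0$ is closed at the end.

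By Lemma 1, the closed set just before the round for $s$ is the one obtained by controlling all earlier fibers. So at an interior site, each agent is controlled with probability at most $180001/d$. The other sites cost at most $N/d$ in total. ∎

### D. Performance under a fixed budget

Let $\mathrm{OPT}_T$ be the largest value of $\mathbb Ef(X)$ over $T$-round policies that never control more than $r$ agents, where $1\le r\le N$. Let $\mathrm{OPT}_\infty=\sup_T\mathrm{OPT}_T$.

**Corollary 1.** *For $d$-regular bipartite networks with $d$ sufficiently large, the following hold.*

*(a) Always $\mathrm{OPT}_\infty\le20d\cdot\mathrm{OPT}_1$. For some network and budget, $\mathrm{OPT}_\infty/\mathrm{OPT}_1=\Omega(d/\log d)$.*

*(b) For each fixed $T\ge2$, some network and budget give $\mathrm{OPT}_T/\mathrm{OPT}_{T-1}=\Omega_T(\log d)$ as $d\to\infty$.*

*Proof.* The first claim follows from Theorem 2 and $\mathrm{OPT}_1\ge dr$.

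For the other two, take the policy of Theorem 4 or Theorem 3, respectively. Let $\mu\ge1$ be the stated bound on its expected cost, and put $r=\lceil4\mu\rceil$. Stop the policy if it would exceed $r$. By Markov's inequality this happens with probability at most $1/4$, so the stopped policy has value at least $|E|/2$.

With the same budget, Theorem 2 gives $\mathrm{OPT}_1=O(|E|\log d/d)$ in the first case and $\mathrm{OPT}_{T-1}=O_T(|E|/\log d)$ in the second. ∎

**Remark 1.** On a network of girth greater than four, $Z(\{v\})=\{v\}$. Indeed, any other agent of $S_0$ shares at most one neighbor with $v$, and closing takes two pushes. Since $f(\emptyset)=0$, submodularity of $\mathbb Ef$ would force $\mathbb Ef(X)\le d|X|$ for every fixed $X\subseteq S_0$. Theorem 3 with $T=1$ violates this by a factor of order $\log d$. The submodularity asserted in [4, Theorem 3] therefore fails, even approximately as $d\to\infty$.

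## VI. Conclusion

We determined the order of the largest leverage in MAC on regular bipartite networks of large degree, with one-sided control and uniform well-behaved constants. For a fixed number of rounds, each round contributes a factor of order $\log d$. Unlimited feedback reaches order $d$, which even full knowledge of the constants cannot improve for complete anti-coordination.

These results concern the most favorable networks and do not assert that feedback helps on a typical one. Two gaps remain. Corollary 1(a) leaves a factor $\log d$ undetermined. Also, Theorems 2 and 3 show that $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient for leverage of order $d^{1/3}$, but we do not know how many rounds are needed for order $d$.

## VII. Appendix

### A. Proof of Proposition 1

Condition on the player's randomness, and put $Y=\ell(R)-C$. Let $K_u=|\{v:x_v\le u\}|$ and $\omega(u)=(u+3)^{-2}$. Since $z(x)=\int_x^\infty\omega$ and $\ell(R)=\int_{R^+}^dz$, we have

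$$\ell(R)=\int_{R^+}^\infty(\min\{u,d\}-R^+)\,\omega(u)\,du,\qquad C\ge\int_{R^+}^\infty(K_u-R^+)\,\omega(u)\,du.$$

As $K_u=d$ for $u\ge d$, it follows that

$$Y\le\int_{R^+}^d(u-K_u)\,\omega(u)\,du. \tag{6}$$

Set $\eta=10^{-3}$ and $\Gamma=1+\ln(1/\eta)$. Let $\sigma$ be the first step at which the running value of $C$ reaches $\Gamma$ or the closed fraction reaches $1-\eta$. Let $\mathcal A$ be the event that such a step exists. On $\mathcal A^c$, let $\sigma$ be the last step. The running cost at $\sigma$ satisfies $C_\sigma\le\Gamma+1$.

Let $\mathcal F_s$ contain the history through step $s$ and the values of the items closed by then. Given $\mathcal F_s$, the open values are independent and uniform below their bars. For $1\le u\le d$, define

$$D_u=\mathbb E[K_u\mid\mathcal F_\sigma]-u,\qquad Q=\int_1^dD_u^2\,u^{-5/2}\,du.$$

By the Cauchy–Schwarz inequality, for $1\le\rho\le d$,

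$$\int_\rho^d|D_u|\,\omega(u)\,du\le\Big(Q\int_\rho^du^{-3/2}du\Big)^{1/2}. \tag{7}$$

*Step 1: bounding $\mathbb EQ$.* The martingale $\mathbb E[K_u\mid\mathcal F_s]$ starts at $u$. Suppose a step lowers the bar of item $v$ from $\beta$ to $\beta'$. If $\beta\le u$, the martingale does not move. Otherwise, the conditional variance of its increment is

$$\frac{u^2}{\beta\max\{\beta',u\}}-\frac{u^2}{\beta^2}=\frac1\beta\int_{\max\{\beta',u\}}^\beta\frac{u^2}{x^2}\,dx .$$

In both cases, the variance equals the conditional mean of $(u/x_v)^2\,\mathbb 1\{v\text{ closes at this step},\ x_v>u\}$. Summing up to $\sigma$ gives

$$\mathbb ED_u^2=\mathbb E\sum_{v\text{ closed by }\sigma}\mathbb 1_{x_v>u}\,\frac{u^2}{x_v^2}.$$

Integrating, and using $2x^{-3/2}\le16z(x)^{3/2}$ for $x\ge1$, we obtain

$$\mathbb EQ\le16\,\mathbb E\sum_{v\text{ closed by }\sigma}z_v^{3/2}.$$

The function $\pi_v(x)=\mathbb P(v\text{ closed by }\sigma\mid x_v=x)$ is nondecreasing. Indeed, raising $x_v$ leaves the run unchanged until $v$ closes, and makes it close no later. Since $z^{1/2}$ is decreasing, Chebyshev's integral inequality for the measure $z(x)\,dx$ gives

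$$\int_0^dz^{3/2}\pi_v\le\frac{\int_0^dz^{3/2}}{\int_0^dz}\int_0^dz\,\pi_v\le\frac{2/\sqrt3}{\ln(1+d/3)}\int_0^dz\,\pi_v .$$

Consequently,

$$\frac{\mathbb EQ}\eta\le\alpha\,\mathbb EC_\sigma,\qquad\alpha:=\frac{19}{\eta\ln(1+d/3)}. \tag{8}$$

Note that $\alpha\to0$ as $d\to\infty$.

*Step 2: the event $\mathcal A$.* Let $P=\int_1^d(u-K_u)_+\,\omega(u)\,du$. On $\mathcal A$,

$$Y-0.43\,\delta\le P-0.43(1-\eta).$$

If $\delta\ge1-\eta$, this follows from (6). Otherwise $\ell(R)\le\ln(1/\eta)$ and $C\ge\Gamma$, so $Y\le-1$ and the inequality again holds.

Given $\mathcal F_\sigma$, the count $K_u$ is a sum of independent indicators with mean $u+D_u$. Its variance is at most that mean. For $u\ge1$, therefore,

$$\mathbb E[(u-K_u)_+\mid\mathcal F_\sigma]\le|D_u|+\tfrac12\sqrt{u+D_u}\le\tfrac12\sqrt u+\tfrac54|D_u|.$$

Direct integration gives

$$\frac12\int_1^\infty\frac{\sqrt u}{(u+3)^2}\,du=\frac\pi{6\sqrt3}+\frac18<0.4274.$$

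By (7), the term in $|D_u|$ contributes at most $\frac54\sqrt{2Q}\le\eta+Q/\eta$. Since $\mathcal A\in\mathcal F_\sigma$ and $0.4274+\eta-0.43(1-\eta)<-\eta$,

$$\mathbb E[Y-0.43\,\delta;\mathcal A]\le-\eta\,\mathbb P(\mathcal A)+\mathbb E[Q;\mathcal A]/\eta. \tag{9}$$

*Step 3: the event $\mathcal A^c$.* Here $Y$ and $R$ are known at time $\sigma$. Since $u^{-3/2}$ is decreasing,

$$\int_{R^+}^du^{-3/2}du\le2\,\frac{d-R^+}{d-1}\le4\delta .$$

Conditioning (6) on $\mathcal F_\sigma$ and using (7) gives $Y\le2\sqrt{\delta Q}\le\eta\delta+Q/\eta$.

Also $R>\eta d$, so $\ell(R)\le(d-R)/R\le\delta/\eta$. Hence $Y\le\delta/\eta-C_\sigma$. Combining the two bounds with weights $1-\alpha$ and $\alpha$ gives

$$Y\le(\eta+\alpha/\eta)\,\delta+Q/\eta-\alpha C_\sigma\quad\text{on }\mathcal A^c. \tag{10}$$

Finally, (8), (9) and (10) yield

$$\mathbb E[Y-0.43\,\delta]\le\big(\alpha(\Gamma+1)-\eta\big)\mathbb P(\mathcal A)+\big(\eta+\alpha/\eta-0.43\big)\mathbb E[\delta;\mathcal A^c].$$

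Both coefficients are negative for large $d$. ∎

### B. Proof of Lemma 2

For an integer $0\le R\le d$, let

$$g(R)=\mathbb E\big[(k_w-1)\mathbb 1_{k_w>R}\big]=\frac d{d-1}\sum_{j=R^++1}^d\frac1j .$$

Then $g(R)-\ell(R)$ is the sum over $R^+<j\le d$ of the terms

$$\frac d{(d-1)j}-\ln\frac{j+3}{j+2}.$$

These terms are positive and decreasing in $j$. Their sum over $2\le j\le d$ tends to $\gamma-1+\ln4<0.964$, where $\gamma$ is Euler's constant. The last $d-R^+$ terms carry at most a $(d-R^+)/(d-1)$ share of that sum. So for large $d$,

$$g(R)\le\ell(R)+0.97\,(1-R/d). \tag{11}$$

Let $R^\circ$ be the final number of open neighbors of $w$ when the same policy is run with $k_w$ replaced by $2$. This number is independent of $k_w$. The modified and actual runs agree until $w$ has fewer than $k_w$ open neighbors. Hence $I_w=\mathbb 1\{R^\circ<k_w\}$, and

$$\mathbb E[(k_w-1)I_w]=\mathbb Eg(R^\circ).$$

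Now play the probing game on $n(w)$, treating all other constants as the player's randomness. Simulate the actual run, lowering the bar of $v$ to $dq(j)$ at its $j$th push. At the end, if $I_w=1$, close all remaining items by lowering their bars to zero.

If $I_w=1$, this strategy ends with $R=0$. If $I_w=0$, the two runs coincide and $R=R^\circ$. In either case $g(R^\circ)\le g(R)$. By (11) and Proposition 1,

$$\mathbb E[(k_w-1)I_w]\le\mathbb EC+1.4\,\mathbb E\delta .$$

The indicator that the strategy closes item $v$ is $\mathbb 1_{v\in Z}+I_w\mathbb 1_{v\notin Z}$, which gives the lemma. ∎

### C. Proof of Lemma 3

Let $m$ be the number of pushes that $v$ receives when $k_v$ is replaced by $d$. Then $m$ is independent of $x_v$. Moreover, $h_v=\min\{k_v,m\}$, and $v\in Z$ exactly when $k_v\le m$.

We prove the inequality conditionally on $m$. For $m=0$ both sides vanish. For $m=1$ the left side is $1$, and the right side is at most $1/3+2/d$.

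Let $m\ge2$, $\theta=m/d$ and $\xi=dq(m)$. Using $\sum_{j\le m}1/j\ge\ln m+\gamma$, we have

$$\mathbb Eh_v=1+\sum_{j=1}^{m-1}q(j)\ge1-\frac1m+\ln m+\gamma-\theta. \tag{12}$$

Since $\xi+3\ge(1+2\theta)/\theta$,

$$\begin{aligned}\mathbb E\big[\mathbb 1_{v\in Z}\,dz_v+\mathbb 1_{v\notin Z}\,h_vz_v\big]&=\ln\frac{d+3}{\xi+3}+\theta\ln\frac{\xi+3}3\\&\le\ln m+\frac3d-(1-\theta)\ln(1+2\theta)-\theta\ln(3\theta).\end{aligned} \tag{13}$$

We also have $\mathbb E[\mathbb 1_{v\notin Z}h_v]=mq(m)\le1$ and $\mathbb P(v\in Z)\le1-1/m+1/d$. Combining these with (12) and (13) gives

$$\mathbb E\Big[h_v-\mathbb 1_{v\in Z}\,dz_v-\mathbb 1_{v\notin Z}\,h_v\Big(z_v+\frac2d\Big)\Big]\ge\mathbb P(v\in Z)+\gamma+\varphi(\theta)-\frac6d, \tag{14}$$

where $\varphi(\theta)=(1-\theta)\ln(1+2\theta)+\theta\ln(3\theta)-\theta$.

The inequality $\ln(1+2\theta)\ge2\theta/(1+\theta)$ gives

$$\varphi(\theta)\ge\theta\Big[\ln(3\theta)+\frac{1-3\theta}{1+\theta}\Big].$$

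The bracket vanishes at $\theta=1/3$, and its derivative is $1/\theta-4/(1+\theta)^2\ge0$. So $\varphi\ge0$ on $[1/3,1]$. For $\theta<1/3$, we have $\varphi(\theta)\ge\theta\ln(3\theta)\ge-1/(3e)$.

Since $\gamma-1/(3e)>0.454$, for large $d$ the right side of (14) is at least

$$\mathbb P(v\in Z)+0.45\ge1.45\,\mathbb P(v\in Z).\qquad∎$$

### D. Proof of Lemma 4

Until an agent of the tree decides, its branches evolve independently, exactly as if it were held undecided. We use this in each part.

(a) We have $p_{wv}=\mathbb Eq(1+W)$, where $W$ is a sum of independent indicators with means $y_{v'w}$, for $v'\in n(w)\setminus v$. Apply Jensen's inequality and $q(x)\ge1/x-1/d$.

(b) For uncontrolled $v$, we have $y_{vw}=\mathbb P(k_v>W)$. Now $W$ is a sum of independent indicators with means $p_{w'v}$, for $w'\in n(v)\setminus w$. Let $\mu=\mathbb EW$. For every integer $j\ge0$,

$$\mathbb P(k_v>j)\le\frac1{\max\{j,1\}}\le\frac1{j+1}+\frac3{(j+1)(j+2)}=\int_0^1\big(1+3(1-x)\big)x^j\,dx.$$

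Since $\mathbb Ex^W\le e^{-\mu(1-x)}$, we get $y_{vw}\le1/\mu+3/\mu^2$ when $\mu>0$. Hence $1/y_{vw}\ge\mu-3$.

We may assume $y:=\bar y(A)>0$. Choose an edge attaining this maximum; its end in $A$ is uncontrolled. Omitting that edge leaves driving messages totaling at least $\lambda-1$, and at least $b$ supporting edges. By (a),

$$\frac1y+3\ge\lambda-1+b\Big(\frac1{M+by}-\frac1d\Big)\ge\lambda-2+\frac1y-\frac M{by^2}.$$

Thus $y^2\le M/(b(\lambda-5))$, and $b\ge d/2$ gives the claim.

(c) On the full tree, $v$ stays open forever with probability at most $y_{vw}$, because releasing $w$ can only add a push. The multigraph has finitely many pairs $(U,v)$. So there is one time $t\ge1$ at which, for every pair, a lift of $v$ is open with probability at most $\bar y(\{v\})+1/d$.

An action at time $t$ depends only on the ball of radius $t$. Every finite multigraph has finite covers of arbitrarily large girth, a standard consequence of the residual finiteness of free groups. Taking copies of components makes all fibers equal in size.

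Choose a cover of girth greater than $2t+2$. Its balls of radius $t$ agree with those of the tree, and closed agents stay closed. This proves (c). ∎
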